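\documentclass[aps,pre,amsmath,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Var{\operatorname{Var}}
\def\cN{{\cal N}}
\def\cE{{\cal E}}
\def\w{\omega}
\def\bw{\bar\omega}
\def\s{\sigma}
\def\ve{\varepsilon}
\def\ad{\alpha_{\rm d}}
\def\adu{\alpha_{\rm d,u}}
\def\aopt{\alpha_{\rm opt}}
\def\as{\alpha_\star}
\def\lu{\lambda_{\rm u}}

\begin{document}

\title{Optimal constraint-wise biases for flip-symmetric random Constraint Satisfaction Problems of large arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clustering threshold $\ad$ of a random Constraint Satisfaction Problem, defined here by tree reconstruction, can be moved by giving unequal weights to the satisfying assignments of each constraint. For hypergraph bicoloring the relative gain vanishes at large arity $k$. We ask which constraints behave differently and what their best weights are, for Boolean constraints and weights invariant under the global spin flip. We prove that $\ad$ is asymptotic to an explicit functional of the noise sensitivity of the square root of the weight, provided this functional is small compared to the inverse variance of the weight and the weight is not too peaked. If the constraint forbids a fraction at most $\exp(-k^{1-o(1)})$ of the assignments, the best threshold is asymptotic to $(\ln k)/\lambda$, where $\lambda$ is the principal Dirichlet eigenvalue of the allowed set in the hypercube, and the squared eigenfunction attains it. For bicolorings whose color imbalance must be less than $s$ on each hyperedge, the bias acts at leading order. It asymptotically doubles $\ad$ when each color must fill a third of every hyperedge, and multiplies it by a factor of order $\sqrt k/\ln k$ when $s$ is of order $\sqrt k$.
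\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A random Constraint Satisfaction Problem (CSP) is made of $N$ variables and $M=\alpha N$ constraints, each acting on $k$ variables chosen at random. Well before solutions disappear, their typical ones undergo a clustering, or dynamic, transition at a density $\ad$~\cite{KMRSZ,AC}. The cavity method identifies $\ad$ with the threshold of a reconstruction problem on a tree~\cite{MM}. The point-to-set correlations that appear there obstruct the equilibration of reversible local dynamics~\cite{MS}.

This threshold depends on the probability measure put on the solutions. Budzynski, Ricci-Tersenghi and Semerjian~\cite{BRS} used this freedom for hypergraph bicoloring, replacing the indicator function of each constraint by a weight $\w$ with the same support. They found that $\ad$ increases for $k=4,5,6$ and that Simulated Annealing benefits from the bias. At large $k$, however, no choice of $\w$ improves the leading order $2^{k-1}(\ln k)/k$. Later cavity computations~\cite{BS1,BS2} found that such weights do not improve the third term of the expansion either, and that a bias of longer range improves only that term. Interactions that delay the transition have also been designed numerically for hard spheres~\cite{MSSZ} and for continuous coloring~\cite{CLR}. Non-rigorous studies of the binary perceptron likewise use measures that are depleted near the boundary of the constraint~\cite{Barbier,SDBL}.

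The rigorous large $k$ results mostly concern the uniform measure. Montanari, Restrepo and Tetali~\cite{MRT} obtained the leading order of $\ad$ for a class of flip-symmetric constraints. They assume in particular that no two forbidden assignments are adjacent and that the Fourier transform has a polynomially bounded $\ell^1$ norm. For $k$-SAT three terms of the expansion are now proven~\cite{WYYZ}. For bicoloring at small $k$ exact thresholds have been obtained by channel comparison~\cite{Gu}.

In this paper we ask whether the failure of the bias at large $k$ is due to the method or to the bicoloring constraint. Given an arbitrary flip-symmetric constraint, what is its best flip-symmetric weight, and how much is gained by using it? The answer is governed by the random walk on the hypercube $\{-1,1\}^k$, killed when it leaves the set $A$ of allowed assignments. For constraints that forbid a fraction at most $\exp(-k^{1-o(1)})$ of the assignments, the thresholds of the uniform measure and of the best weight satisfy
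\beq
\adu\sim\frac{\ln k}{\lu(A)}\ ,\qquad \aopt\sim\frac{\ln k}{\lambda(A)}\ .
\label{eq_intro}
\eeq
Here $\lu$ is the initial killing rate of a walk started uniformly in $A$, and $\lambda$ is its killing rate at long times. The two rates are equivalent for bicoloring, because a walk that leaves a monochromatic configuration rarely comes back to it soon. They differ as soon as each color must fill a positive fraction of every hyperedge. For these balanced bicolorings we treat the whole range of balance conditions, and find that the ratio $\aopt/\adu$ can be as large as $\sqrt k/\ln k$, up to a constant. To our knowledge no bias was known to raise the leading order of $\ad$ at large $k$.

These results follow from an asymptotic formula for $\ad$ that covers hard and soft weights, under conditions on their variance and maximum only. It needs neither of the two assumptions of~\cite{MRT} recalled above. As in~\cite{BRS}, $\ad$ denotes throughout the threshold of the tree problem. We prove no statement about algorithms.

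Section~\ref{sec_def} contains the definitions and the analysis of one step of the tree recursion. The formula for $\ad$ is stated and proven in Sec.~\ref{sec_formula} (Theorem~\ref{th_formula}). It is optimized over the weights in Sec.~\ref{sec_opt} (Theorem~\ref{th_opt}), and applied to balanced bicolorings in Sec.~\ref{sec_balanced} (Theorem~\ref{th_balanced}). Section~\ref{sec_discussion} lists what remains open.

\section{Definition of the model and reconstruction formalism}
\label{sec_def}

\subsection{Definition of the model}

Averages, variances, scalar products and norms of functions on $\{-1,1\}^k$ refer to the uniform measure. A \emph{weight} is a non-constant function $\w\ge0$ on $\{-1,1\}^k$ with $\w(-\s)=\w(\s)$, normalized by $\E\,\w=1$. It need not be invariant under permutations. We always write
\[
\phi=\sqrt\w\ ,\qquad \bw=\max\w\ ,\qquad L=1+\ln\bw\ .
\]
On a hypergraph with ordered hyperedges $\partial a$, the weight defines the measure $\mu(\underline\s)=Z^{-1}\prod_a\w(\underline\s_{\partial a})$.

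A \emph{constraint} is a non-empty proper subset $A=-A$ of $\{-1,1\}^k$. We call $\zeta=1-2^{-k}|A|$ its forbidden fraction. The uniform measure over solutions corresponds to $\w_{\rm u}=\I_A/(1-\zeta)$, and a biased measure to any other weight that vanishes outside $A$.

\subsection{The dynamic threshold}

Consider the Galton-Watson hypertree in which every vertex has, for each $i\in\{1,\dots,k\}$, a Poisson$(\alpha)$ number of child hyperedges where it occupies position $i$. The root spin is uniform. Given the spin $\s_i$ of the parent, the other spins of a hyperedge are drawn with probability $2^{1-k}\w(\s)$, independently for distinct hyperedges.

The map from the root spin to the tree and the spins at depth $t$ is a symmetric binary-input channel. For any such channel, with posterior magnetization $h$ under a uniform input, we set
\[
\eta=1-\E|h|\ ,\qquad q=\E\, h^2\ ,\qquad z=\E\sqrt{1-h^2}\ .
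\]
If $Q_\pm$ are the two output laws, then $\eta=\int\min(Q_+,Q_-)$ and $z=\int\sqrt{Q_+Q_-}$. These quantities satisfy
\beq
\eta\le 1-q\le z\le1-q/2\ .
\label{eq_order}
\eeq
We denote by $\eta_t,q_t,z_t$ their values at depth $t$. The sequence $\eta_t$ is non-decreasing and starts from $\eta_0=0$. Reconstruction means $\lim\eta_t<1$, and $\ad(\w)$ is the infimum of the densities $\alpha$ for which it holds. For a constraint $A$ we define
\[
\adu(A)=\ad(\w_{\rm u})\ ,\qquad \aopt(A)=\sup\{\ad(\w):\ \w \text{ is a weight vanishing outside } A\}\ .
\]

We use three standard facts on symmetric channels~\cite[Chap.~4]{RU}. Degrading a channel, that is, processing its output, cannot decrease $z$. A channel can be degraded to the one that flips its input with probability $\delta$, for any $\delta\in[\eta/2,1/2]$. It is itself a degradation of the channel that erases its input with probability $\eta$.

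\subsection{Noise sensitivity and Dirichlet form}

Let $\s^i$ be the configuration $\s$ with spin $i$ reversed. For $\delta\in[0,1/2]$, let $\s'$ be obtained from $\s$ by reversing each spin independently with probability $\delta$, and let $T_\delta f(\s)=\E[f(\s')|\s]$. In terms of the Fourier coefficients $\hat f(S)=\E[f\prod_{i\in S}\s_i]$ we define
\begin{align*}
\cN_\delta(f)&=\tfrac12\E\,(f(\s)-f(\s'))^2=\sum_S\big(1-(1-2\delta)^{|S|}\big)\hat f(S)^2\ ,\\
\cE(f)&=\tfrac12\sum_i\E\,(f(\s)-f(\s^i))^2=2\sum_S|S|\,\hat f(S)^2\ .
\end{align*}
The square roots of these two forms are seminorms. The Fourier expressions show that $\cN_\delta$ increases with $\delta$, that $\cN_{1/2}=\Var$, and that
\beq
\delta(1-k\delta)\,\cE(f)\le\cN_\delta(f)\le\min\big(\delta\,\cE(f),\Var f\big)\ .
\label{eq_NE}
\eeq
For a weight one has $0\le\E\,\phi\le1$, $\E\,\phi^2=1$ and $|\phi-1|\le|\w-1|$. Moreover $\w$ is a $2\sqrt{\bw}$-Lipschitz function of $\phi$. Therefore
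\beq
\E(1-\phi)^2=2(1-\E\,\phi)\le2\Var\phi\ ,\qquad \Var\phi\le\Var\w\le4\bw\Var\phi\ .
\label{eq_var}
\eeq

\subsection{One step of the recursion}

Let $\hat z_{i,t}$ be the value of $z$ for a single hyperedge in which the root has position $i$, when the other $k-1$ spins are observed through independent copies of the depth $t$ channel. The upper bound in the next lemma is the Bhattacharyya bound of iterative decoding~\cite{RU}. The lower bound is a tilting argument in the manner of~\cite{SGB}.

\begin{lemma}\label{lem_step}
Let $B_t=\alpha\sum_i(1-\hat z_{i,t})$. Then $z_{t+1}=e^{-B_t}$ and $e^{-B_t-\sqrt{2B_t}}\le\eta_{t+1}\le e^{-B_t}$.
\end{lemma}

\pf Given the root spin $\pm1$, the observations attached to its hyperedges form a Poisson process whose intensity $\nu_\pm$ has mass $\alpha k$. The measure $\tilde\nu=\sqrt{\nu_+\nu_-}$ has mass $\alpha k-B_t$. Hence $\sqrt{Q_+Q_-}$ is $e^{-B_t}$ times the law of the Poisson process of intensity $\tilde\nu$. This gives $z_{t+1}$, and the upper bound follows from (\ref{eq_order}).

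Let $l=\ln({\rm d}\nu_+/{\rm d}\nu_-)$, and let $Y$ be the sum of $l$ over the points of this last process. Then $\eta_{t+1}=e^{-B_t}\,\E\, e^{-|Y|/2}$. The flip symmetry makes $Y$ centered, so
\[
\E\, Y^2=\int l^2\,{\rm d}\tilde\nu\le8\int\big(\cosh(l/2)-1\big)\,{\rm d}\tilde\nu\le8B_t\ .
\]
Jensen's inequality concludes the proof. \fin

\section{On the analytical determination of the dynamic transition}
\label{sec_formula}

\subsection{A variational formula}

We define
\beq
\as(\w)=\min_{0<\delta\le1/2}\ \frac{\delta\ln(1/\delta)}{\cN_\delta(\sqrt\w)}\ .
\label{eq_as}
\eeq
For small $\delta$ the numerator is the entropy of a rearrangement of a fraction $\delta$ of the spins, and the denominator can be read as its cost per constraint. For the uniform measure this is the balance found in first moment proofs of shattering~\cite{AC,MRT}.

\begin{theorem}\label{th_formula}
(i) There is an absolute constant $C\ge0$ such that, for all $k$, all weights and all $\delta\in(0,1/2]$,
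\[
\ad(\w)\,\cN_\delta(\sqrt\w)\le\delta\,\ell(\delta)\ ,\qquad \text{where}\quad \ell(\delta)=\ln\frac1\delta+2\ln\ln\frac e\delta+C\ .
\]
(ii) For each $\ve\in(0,1)$ there is $c>0$ such that, for all $k$ and all weights,
\[
\ad(\w)\ge(1-\ve)\min\left(\as(\w),\ \frac{c}{L^{1/c}\Var\w}\right)\ .
\]
(iii) Along any sequence of weights for which $\xi=\as(\w)\Var\w\to0$ and $\ln L=o(\ln(1/\xi))$, one has $\ad(\w)\sim\as(\w)$.
\end{theorem}

Part (iii) follows from the other two. By (\ref{eq_NE}) and (\ref{eq_var}) the minimizer in (\ref{eq_as}) obeys $\delta\ln(1/\delta)\le\xi$. It thus tends to $0$, and (i) gives $\ad\le(1+o(1))\as$. Since $\xi L^{1/c}\to0$ for every $c$, the minimum in (ii) is eventually $\as$.

The hypothesis $\xi\to0$ has a simple meaning, which will not be needed in the proofs. Suppose that the variables of each constraint are drawn with replacement and multiplied by independent random signs, as in NAE-SAT. This does not change the tree problem. With $m$ the mean of $N$ uniform spins, and for $2\alpha\Var\w<1$,
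\[
\frac{\E\, Z^2}{(\E\, Z)^2}=\E\Big(\sum_S\hat\w(S)^2m^{|S|}\Big)^{M}\le\E\, e^{\alpha Nm^2\Var\w}\le(1-2\alpha\Var\w)^{-1/2}\ .
\]
Thus $\xi\to0$ says that the transition occurs at densities where the random and planted signed ensembles are still close in total variation.

\subsection{The upper bound}

Let $\psi_\delta=\sqrt{T_\delta\w}$ and suppose that $\eta_t\le2\delta$. We degrade the observation of each child to a copy of its spin flipped with probability $\delta$. This gives $\hat z_{i,t}\le\E\sqrt{f(\s)f(\s^i)}$, where $f$ is $\w$ with the noise applied to all coordinates except $i$. Applying the noise to $i$ as well brings $f(\s)$ and $f(\s^i)$ closer at fixed sum, so it cannot decrease their product. Therefore
\[
B_t\ge\alpha\sum_i\big(1-\E\,\psi_\delta(\s)\psi_\delta(\s^i)\big)=\alpha\,\cE(\psi_\delta)\ .
\]
If the right-hand side is at least $\ln(1/\delta)$, Lemma~\ref{lem_step} gives $\eta_t\le\delta$ for all $t$ by induction, and reconstruction holds. As $\psi_\delta$ is not constant for $\delta<1/2$, the threshold is finite, and
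\beq
\ad\,\cE(\psi_\delta)\le\ln(1/\delta)\ .
\label{eq_psi}
\eeq

It remains to replace $\psi_\delta$ by $\phi$. Jensen's inequality gives $\psi_\delta\ge T_\delta\phi$, hence
\[
\|\psi_\delta-\phi\|^2=2-2\langle\phi,\psi_\delta\rangle\le2\cN_\delta(\phi)\ .
\]
Let $\Phi(\delta)=(\ad\,\cN_\delta(\phi)/\delta)^{1/2}$, a bounded function by (\ref{eq_NE}). We write $\phi=\psi_{\delta'}+(\phi-\psi_{\delta'})$ and use the triangle inequality for $\sqrt{\cN_\delta}$. With (\ref{eq_NE}) and (\ref{eq_psi}) this yields
\[
\Phi(\delta)\le\sqrt{\ln(1/\delta')}+\sqrt{2\delta'/\delta}\ \Phi(\delta')\ .
\]
Iterating with $\delta'=\delta/8$ gives $\Phi(\delta)\le\sum_{j\ge1}2^{1-j}\sqrt{\ln(8^j/\delta)}\le2\sqrt{\ln(64/\delta)}$. We then use the inequality once more, with $\delta'=\delta/u^2$ and $u=\ln(e/\delta)$, and obtain
\[
\Phi(\delta)\le\sqrt{\ln(1/\delta)+2\ln u}+O(u^{-1/2})\ .
\]
Squaring proves Theorem~\ref{th_formula}(i).

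\subsection{A constraint observed through erasures}

For $U\subset\{1,\dots,k\}$, let $W=W(U,\s)$ be the average of $\w$ over the spins in $U$. For $i\in U$, let $Wh_i$ be the same average of $\s_i\w$, with $h_i=0$ if $W=0$. The $h_i$ are the magnetizations of the law with density $\w/W$ on the spins in $U$. The relative entropy of this law with respect to the uniform one is at most $\ln(\bw/W)$, and at least the sum of those of its marginals. Hence
\beq
\sum_{i\in U}h_i^2\le2\ln(\bw/W)\ ,
\label{eq_chang}
\eeq
which is Chang's inequality with the proof of~\cite{IMR}.

We write $\E_\eta$ for the average over a uniform $\s$ and a set $U$ containing each index independently with probability $\eta$. Let $G(\eta)$ be the value of $\sum_i(1-\hat z_i)$ when the children are observed through erasure channels of parameter $\eta$. It is a polynomial, non-increasing on $[0,1]$, and $B_t\le\alpha G(\eta_t)$. Counting the root among the erased spins gives
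\beq
G(\eta)=\frac2\eta\,\E_\eta[WJ]\ ,\qquad J=\frac12\sum_{i\in U}\Big(1-\sqrt{1-h_i^2}\Big)\le\ln(\bw/W)\ .
\label{eq_G}
\eeq
The main step of the proof compares $G$ with the noise sensitivity without losing a constant factor.

\begin{lemma}\label{lem_erasure}
Let $0<a\le\as(\w)$, let $\eta,\theta\in(0,1/2]$, and set $\Lambda=\ln(\bw/\eta^2)$. Then
\[
(1-\theta)\,a\,G(\eta)\le(1+\theta)\ln\frac{2\Lambda}{\theta^2\eta}+16\,\eta\Lambda\ .
\]
\end{lemma}

\pf Draw $U_0$ with density $\eta$. Let each of its elements leave at rate one, and call $U_\tau$ the set remaining at time $\tau$. Let $\s$ and $\s'$ be uniform configurations that agree outside $U_0$ and are independent on $U_0$. We put
\[
g=\sqrt{W(U_\tau,\s)}\ ,\qquad g'=\sqrt{W(U_\tau,\s')}\ ,\qquad V(\tau)=\tfrac12\E(g-g')^2=1-\E[gg']\ .
\]
We have $V(0)=0$. Let $p=\theta^2/\Lambda\le1/4$. We shall bound $V$ from both sides up to the time $\tau_1=-\ln(1-p)\le2p$.

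For the upper bound, let $\s''$ be equal to $\s$ on $U_\tau$ and to $\s'$ elsewhere. The Cauchy-Schwarz inequality on the spins in $U_\tau$ gives $\E[gg']\ge\E[\phi(\s)\phi(\s'')]$. The configuration $\s''$ is obtained from $\s$ by independent flips of probability $\eta(1-e^{-\tau})/2\le p\eta/2$. By the definition of $\as$,
\beq
V(\tau)\le\cN_{p\eta/2}(\phi)\le V_1:=\frac{p\eta}{2a}\ln\frac2{p\eta}\qquad\text{for }\tau\le\tau_1\ .
\label{eq_V1}
\eeq

For the lower bound, we reveal $\s_i$ and $\s'_i$ only when $i$ leaves $U_\tau$. They are then independent and uniform. At that time $g$ is multiplied by $\sqrt{1+h_i\s_i}$, whose mean $b_i$ obeys $1-b_i^2=\frac12(1-\sqrt{1-h_i^2})$. The same holds for $g'$, with mean $b_i'$. Since $2b_ib_i'\le b_i^2+b_i'^2$ and the two copies are exchangeable,
\[
\frac{{\rm d}V}{{\rm d}\tau}=\E\Big[gg'\sum_{i\in U_\tau}(1-b_ib'_i)\Big]\ge\E[gg'J]\ .
\]
We keep only the event $\{W\ge\eta^2\}$, on which $J\le\Lambda$, and use $gg'\ge(1-\theta)W-(g-g')^2/(4\theta)$. This gives
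\[
\frac{{\rm d}V}{{\rm d}\tau}\ge(1-\theta)\,\E[WJ]-\E[WJ\,;\,W<\eta^2]-\frac{\Lambda}{2\theta}V\ .
\]
By (\ref{eq_G}) and the monotonicity of $G$, we have $\E[WJ]\ge\frac12\eta e^{-\tau}G(\eta)$. On $\{W<\eta^2\}$ we have $WJ\le\eta^2\Lambda$, because $x\ln(\bw/x)$ increases on $[0,1/4]$. This event implies $g<1/2$, so its probability is at most
\[
4\E(1-g)^2=8(1-\E\, g)\le8(1-\E\,\phi)\le8\,\cN_{1/2}(\phi)\le4/a\ .
\]
Integrating over $[0,\tau_1]$ and using (\ref{eq_V1}), we find
\[
(1-\theta)\frac{p\eta}2G(\eta)\le\Big(1+\frac{p\Lambda}\theta\Big)V_1+\frac{8p\eta^2\Lambda}a\ .
\]
Multiplying by $2a/(p\eta)$ gives the lemma. \fin

\subsection{The attraction of the trivial fixed point}

Lemma~\ref{lem_erasure} will take the recursion out of the region where the root is almost determined. As in~\cite{Sly,MRT}, a cruder contraction estimate then finishes the argument. The point of the following one is that it does not involve $k$.

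\begin{lemma}\label{lem_contraction}
If $q_t<1$, then $q_{t+1}\le16\,\alpha L\Var\w\ \dfrac{q_t}{1-q_t}$.
\end{lemma}

\pf Let $u_i$ be the posterior magnetization of the root given one hyperedge in which it has position $i$. Lemma~\ref{lem_step} and (\ref{eq_order}) give $q_{t+1}\le2B_t\le2\alpha\sum_i\E\, u_i^2$.

We first check that, at fixed $q=q_t$, the erasure channel maximizes $\E\, u_i^2$. This is a case of the less-noisy comparison of~\cite{RP}, also used in~\cite{Gu}. Write the multilinear extension of $\w$ as $F_i+x_iD_i$, where $F_i$ and $D_i$ do not depend on $x_i$ and $|D_i|\le F_i$. By Bayes' rule, $\E\, u_i^2$ is the average of $D_i^2/F_i$ (with $0/0=0$) over independent symmetric variables $x_j\in[-1,1]$ of second moment $q$. As a function of one variable this ratio has the form $(d_0+d_1x)^2/(f_0+f_1x)$. If $f_1=0$, its even part is affine in $x^2$. Otherwise its even part is a constant plus a non-negative multiple of $1/(f_0^2-f_1^2x^2)$, the multiple being zero if $f_0=|f_1|$. In all cases the even part is convex in $x^2$. We may thus replace the $x_j$ one at a time by symmetric variables in $\{0,\pm1\}$ with the same second moment. With $\eta=1-q$ this gives
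\[
\sum_i\E\, u_i^2\le\frac1\eta\,\E_\eta\Big[W\sum_{i\in U}h_i^2\Big]\ .
\]

The flip symmetry gives $\hat\w(S)=0$ for $|S|=1$, and $jq^{j-1}\le2q/\eta$ for all $j\ge2$. The event $\{W\ge1/2\}$ therefore contributes at most
\[
\frac2\eta\,\E_\eta\sum_{i\in U}(Wh_i)^2=2\sum_{|S|\ge2}|S|\,q^{|S|-1}\hat\w(S)^2\le\frac{4q}\eta\Var\w\ .
\]
The event $\{W<1/2\}$ has probability at most $4\E_\eta(W-1)^2\le4q^2\Var\w$. On this event (\ref{eq_chang}) gives $W\sum_ih_i^2\le\ln\bw+2/e\le L$. The total is at most $8Lq\Var\w/\eta$. \fin

\subsection{The lower bound and two consequences}

We now prove Theorem~\ref{th_formula}(ii). Let $\kappa$ be a large constant depending only on $\ve$, and set
\[
\bar\eta=(2L)^{-\kappa}\ ,\qquad a=\min\Big(\as,\frac{\bar\eta}{16L\Var\w}\Big)\ .
\]
Consider any $\alpha\le(1-\ve)a$. For $0<\eta\le\bar\eta$ we have $\ln(1/\eta)\ge\kappa\ln2$ and $\Lambda\le\eta^{-1/\kappa}+2\ln(1/\eta)$. If $\kappa$ is large enough, Lemma~\ref{lem_erasure} with $\theta=\ve/8$ gives $aG(\eta)\le(1+\ve)\ln(1/\eta)$, hence $\alpha G(\eta)\le(1-\ve^2)\ln(1/\eta)$. Increasing $\kappa$ if needed, we get
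\[
\exp\big(-\alpha G(\eta)-\sqrt{2\alpha G(\eta)}\big)>\eta\qquad\text{for all }\eta\in[0,\bar\eta]\ .
\]
By Lemma~\ref{lem_step} and the continuity of $G$, the limit of $\eta_t$ satisfies the opposite weak inequality. It therefore exceeds $\bar\eta$. For large $t$ we then have $1-q_t\ge\eta_t>\bar\eta$, and Lemma~\ref{lem_contraction} gives $q_{t+1}\le(1-\ve)q_t$. Thus $q_t\to0$ and there is no reconstruction. This proves (ii), with $c=2^{-\kappa-4}$.

The theorem will mostly be used in the following form.

\begin{corollary}\label{cor}
(a) As $k\to\infty$, every weight satisfies $\ad(\w)\,\cE(\phi)\le\ln k+3\ln\ln k+O(1)$.

(b) Consider a sequence of weights and of numbers $\cE_0$ and $K\to\infty$ such that $\cE(\phi)\le\cE_0$, $\Var\phi=O(\cE_0/K)$ and $\bw=O(\sqrt K)$. Then $\ad(\w)\ge(1-o(1))(\ln K)/\cE_0$.
\end{corollary}

\pf For (a), take $\delta=1/(k\ln k)$ in Theorem~\ref{th_formula}(i) and use (\ref{eq_NE}). For (b), dividing $K$ by a constant we may assume that $\Var\phi\le\cE_0/K$. We use $\cN_\delta(\phi)\le\delta\cE_0$ for $\delta\le1/K$, and $\cN_\delta(\phi)\le\cE_0/K$ for larger $\delta$. This gives $\as\ge(\ln K)/\cE_0$ as soon as $K\ge4$. By (\ref{eq_var}), the second term of the minimum in Theorem~\ref{th_formula}(ii) is at least $K^{1/2-o(1)}/\cE_0$. \fin

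\section{Results for the optimal bias}
\label{sec_opt}

The two killing rates of the introduction are
\[
\lu(A)=\frac{\cE(\I_A)}{\|\I_A\|^2}\ ,\qquad \lambda(A)=\min\Big\{\frac{\cE(f)}{\|f\|^2}:\ f\ne0,\ f=0\text{ outside }A\Big\}\ .
\]
The second is the lowest Dirichlet eigenvalue on $A$ of the operator $\Delta f(\s)=\sum_i(f(\s)-f(\s^i))$. If $f$ is a minimizer, then so are $|f|$ and the average of $|f|$ over the symmetries of the hypercube that preserve $A$. We call \emph{ground state} a non-negative minimizer of norm one that is invariant under these symmetries. Its square is a weight.

\begin{theorem}\label{th_opt}
Consider a sequence of constraints $A$ with $k\to\infty$.

(i) If $\aopt(A)\to\infty$, then $\aopt(A)\sim\sup_\w\as(\w)$, the supremum being over the weights vanishing outside $A$.

(ii) If $\zeta\le\exp(-k^{1-o(1)})$, then $\adu\sim(\ln k)/\lu(A)$ and $\aopt\sim(\ln k)/\lambda(A)$. The square of a ground state is asymptotically optimal.
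\end{theorem}

The quantity $\cN_\delta(\sqrt\w)=1-\E\sqrt{\w(\s)\w(\s')}$ is convex in $\w$, hence so is $1/\as$. Part (i) thus reduces the search for the best threshold, at leading order, to a convex minimization.

\subsection{Reduction to a convex problem}

A weight vanishing outside $A$ has $\Var\phi\ge\zeta$, so both suprema in (i) are finite. Consider a sequence of such weights and of numbers $a\to\infty$ with
\beq
a\,\cN_\delta(\phi)\le\delta\,\ell(\delta)\qquad\text{for all }\delta\in(0,1/2]\ .
\label{eq_envelope}
\eeq
This inequality holds both for $a=\ad(\w)$ and for $a=\as(\w)$. We shall construct a weight $\tilde\w$, vanishing outside $A$, for which both $\as(\tilde\w)$ and $\ad(\tilde\w)$ are at least $(1-o(1))a$. Applying this to near maximizers of $\ad$, and then of $\as$, proves (i).

Let $\theta=a^{-1/4}$ and $v=(1-\theta-\phi)_+$. Let $\sqrt{\tilde\w}$ be proportional to $\min(\phi,1-\theta)=1-\theta-v$. By (\ref{eq_var}) and (\ref{eq_envelope}), $\E(1-\phi)^2=O(1/a)$. The support of $v$ therefore has measure at most some $\mu_0=O(a^{-1/2})$. In particular the normalizing factor and $\max\tilde\w$ both tend to $1$.

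The hypercontractive inequality~\cite[Chap.~9]{OD} states that $\langle v,T_\delta v\rangle\le\|v\|_{2-2\delta}^2$. By H\"older's inequality this is at most $\mu_0^\delta\|v\|^2$. For $\delta_1=1/\ln(1/\mu_0)$ we obtain $\|v\|^2\le2\cN_{\delta_1}(v)$. As $v$ is a $1$-Lipschitz function of $\phi$, we also have $\cN_\delta(v)\le\cN_\delta(\phi)$ for all $\delta$. Thus
\[
a\|v\|^2\le\xi_1:=2\delta_1\ell(\delta_1)\to0\ .
\]
For $\delta\le\xi_1$, Eq.~(\ref{eq_envelope}) gives $a\cN_\delta(v)\le(1+o(1))\,\delta\ln(1/\delta)$ uniformly. For $\delta\ge\xi_1$ we have $a\cN_\delta(v)\le\xi_1\le\delta\ln(1/\delta)$, once $\xi_1\le1/4$. Hence $\as(\tilde\w)\ge(1-o(1))a$. Moreover $a\Var\tilde\w\to0$ by (\ref{eq_var}). Theorem~\ref{th_formula}(ii) then gives $\ad(\tilde\w)\ge(1-o(1))a$, as required.

\subsection{Constraints with few forbidden assignments}

The upper bounds in (ii) follow from Corollary~\ref{cor}(a). For the lower bounds we check that the ground state and $\sqrt{\w_{\rm u}}$ both satisfy, for large $k$,
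\beq
\max\phi=1+o(1)\ ,\qquad |\hat\phi(S)|\le\cE(\phi)\le2k\zeta\quad\text{for all }S\ne\emptyset\ .
\label{eq_flat}
\eeq
Counting the edges that leave $A$ gives $\lambda\le\lu\le k\zeta/(1-\zeta)\le2k\zeta$. For $\phi=\sqrt{\w_{\rm u}}$ one has $|\hat\phi(S)|\le2\zeta=2\Var\phi\le\cE(\phi)$, which settles this case.

The ground state obeys $\Delta\phi=\lambda\phi-\rho$, where $\rho\ge0$ is supported outside $A$ and $\E\,\rho=\lambda\,\E\,\phi\le\lambda$. In Fourier space this gives $|\hat\phi(S)|\le\lambda/(2|S|-\lambda)\le\lambda$. It also shows that $e^{\lambda\tau}e^{-\tau\Delta}\phi$ is non-decreasing in $\tau$. The kernel of $e^{-\tau\Delta}$ has density at most $(1+e^{-2\tau})^k$, so $\phi\le e^{\lambda\tau}(1+e^{-2\tau})^k$. Taking $\tau=\ln k$ completes the proof of (\ref{eq_flat}).

Let $K=\lfloor\ln(1/\zeta)/(2\ln(k+1))\rfloor$. Then $K\le k$ and $\ln K\sim\ln k$. There are at most $(k+1)^K\le\zeta^{-1/2}$ sets of size at most $K$. Separating them from the others gives
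\[
\Var\phi\le2k\sqrt\zeta\ \cE(\phi)+\frac{\cE(\phi)}{2K}=O\big(\cE(\phi)/K\big)\ .
\]
Corollary~\ref{cor}(b) concludes the proof of Theorem~\ref{th_opt}.

\subsection{The two-parameter bicoloring model}

The weights simulated in~\cite{BRS} give, up to normalization, the value $e^{-\beta}$ to monochromatic hyperedges, $1-\epsilon$ to those with a single vertex of one color, and $1$ to the others. Let $\beta\in[0,\infty]$ and $\epsilon\in[-1,1]$, not both zero, depend arbitrarily on $k$. Put $x=1-e^{-\beta/2}$ and $y=1-\sqrt{1-\epsilon}$. For $k\ge4$ the square root $f$ of the unnormalized weight satisfies
\[
\cE(f)=2^{1-k}k\big[(x-y)^2+(k-1)y^2\big]\ ,\qquad \E(1-f)^2=2^{1-k}(x^2+ky^2)\le2\cE(f)/k\ .
\]
Both parts of Corollary~\ref{cor} apply, with $K=k$, and give the whole large $k$ transition line:
\[
\ad(\beta,\epsilon)\sim\frac{2^{k-1}\ln k}{k\,[(x-y)^2+(k-1)y^2]}\ .
\]
The upper bound of~\cite{BRS}, based on rigidity and entropy, is largest for $\epsilon$ of order $(\ln k)^{-1/2}$. At zero temperature such a bias actually divides $\ad$ by a factor of order $k/\ln k$. The term $(k-1)y^2$ accounts for this: it is the information carried by the many hyperedges that influence a variable without forcing it.

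\section{Large $k$ asymptotics for balanced bicolorings}
\label{sec_balanced}

Let $m=\sum_i\s_i$ and $P_m=2^{-k}\binom k{(k+m)/2}$. For $2\le s\le k$ with the parity of $k$, consider the constraint
\[
A_s=\{\s:|m|<s\}\ .
\]
The case $s=k$ is the usual bicoloring. For $s<k$ some forbidden assignments are adjacent, so even the uniform measure lies outside the class of~\cite{MRT}.

\begin{theorem}\label{th_balanced}
Let $k\to\infty$, with $s$ depending arbitrarily on $k$. Then
\[
\adu(A_s)\sim\frac{(1-\zeta)\ln k}{(k+s)P_s}\ .
\]
(i) If $s^2/k\to\infty$, then $\aopt(A_s)\sim\dfrac{\ln(s^2/k)}{2sP_s}$. This is asymptotically attained by $\w\propto\big(1-\gamma^{(s-|m|)/2}\big)^2\,\I_{A_s}$, where $\gamma=\dfrac{k-s}{k+s}$.

(ii) If $s^2/k\to0$, then $\aopt(A_s)\sim\dfrac{\ln(k/s^2)}{k(1-\cos(\pi/s))}$. This is asymptotically attained by $\w\propto\cos^2\big(\frac{\pi m}{2s}\big)\,\I_{A_s}$.

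(iii) If $s^2/k$ stays bounded away from $0$ and $\infty$, then $\aopt(A_s)=\Theta(1)$, while $\adu(A_s)=\Theta(k^{-1/2}\ln k)$.
\end{theorem}

In case (i) the gain is
\[
\frac\aopt\adu\sim\frac{k+s}{2s}\cdot\frac{\ln(s^2/k)}{\ln k}\ .
\]
If each color must fill a fixed fraction $x\in(0,1/2)$ of every hyperedge, then $s\sim(1-2x)k$ and the gain tends to $(1-x)/(1-2x)$. It equals $2$ for $x=1/3$. In case (iii) the gain is of order $\sqrt k/\ln k$.

For functions of $m$ the Dirichlet form reads
\[
\cE(f)=\sum_mc_m\big(f(m)-f(m-2)\big)^2\ ,\qquad c_m=\frac{k+m}2P_m\ .
\]
In particular $\cE(\I_{A_s})=2c_s$ and $\lu=(k+s)P_s/(1-\zeta)$. For $m\ge0$ we shall use the ratios
\beq
\frac{P_{m+2}}{P_m}=\frac{k-m}{k+m+2}\ \le\ \frac{c_{m+2}}{c_m}=\frac{k-m}{k+m}\ \le\ e^{-2m/k}\ .
\label{eq_ratios}
\eeq
Both are at least $\gamma$ for $m\le s-2$, and at most $\gamma$ for $m\ge s$. We write $\lambda_s=\lambda(A_s)$, whose ground state is a function of $|m|$, and $K=\max(s^2/k,k/s^2)$.

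\subsection{The eigenvalue and the optimal weights}

Consider case (i). Let $f=1-\gamma^j$ at $|m|=s-2j$ for $j\ge1$, and $f=0$ outside $A_s$. The bounds on the ratios give $\gamma^jc_{s-2j}\le c_s$, $\gamma^jP_{s-2j}\le P_s$ and $P_{s+2j}\le\gamma^jP_s$. Summing geometric series, we get
\[
\cE(f)\le2c_s(1-\gamma)=2sP_s\ ,\qquad \E(1-f)^2\le\frac{4P_s}{1-\gamma}\le\frac{4sP_s}K\ .
\]
Equation (\ref{eq_ratios}) and $\max_mP_m=O(k^{-1/2})$ give $sP_s=O(\sqrt Ke^{-K/4})\to0$, so $\|f\|\to1$. Corollary~\ref{cor}(b) yields the lower bound in (i).

We also need a lower bound on $\lambda_s$. Let $R=\sum_j1/c_{s-2j}$, the sum being over $j\ge0$ with $s-2j\ge2$. By the Cauchy-Schwarz inequality, every function of $|m|$ vanishing outside $A_s$ obeys $\max f^2\le R\,\cE(f)/2$. Hence $\lambda_s\ge2/R$. Put $\theta=K^{-1/2}$ and $s_1=(1-\theta)s$. By (\ref{eq_ratios}), the ratio $c_s/c_{s-2j}$ is at most $((k-s_1)/(k+s_1))^j$ if $2j\le\theta s$. For every term of the sum it is at most $e^{-2j(s-j-1)/k}\le e^{-js/k}$. Therefore
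\[
c_sR\le\frac{k+s}{2s(1-\theta)}+\frac{2k}s\,e^{-\theta K/2}\ .
\]
Together with the test function $f$ above, this shows that
\beq
\lambda_s=2sP_s\,\big(1+O(K^{-1/2})\big)\qquad\text{in case (i).}
\label{eq_wide}
\eeq

In case (ii) one has $P_m\sim\sqrt{2/(\pi k)}$ and $c_m\sim kP_m/2$, uniformly for $|m|\le s$. The Rayleigh quotient is thus uniformly equivalent to $k/2$ times that of a path with $s-1$ interior points. The latter has minimum $2(1-\cos(\pi/s))$, attained by $\cos(\pi m/2s)$. Hence
\beq
\lambda_s\sim k\big(1-\cos(\pi/s)\big)=\Theta(K)\qquad\text{in case (ii).}
\label{eq_narrow}
\eeq
The cosine weight has $\cE(\phi)\sim\lambda_s$, $\Var\phi\le1$ and $\bw=O(\sqrt k/s)=O(\sqrt K)$. Corollary~\ref{cor}(b) yields the lower bound in (ii).

In case (iii) the cosine weight has $\bw=O(1)$ and $\cE(\phi)=O(k/s^2)=O(1)$. Since $\as\ge(\ln2)/\cE(\phi)$, Theorem~\ref{th_formula}(ii) bounds $\aopt$ away from zero. Conversely, $\Var\phi\ge\zeta$ for every weight vanishing outside $A_s$, and $\zeta$ is bounded away from zero by the central limit theorem. Theorem~\ref{th_formula}(i) with $\delta=1/2$ gives $\aopt=O(1)$.

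\subsection{The upper bound for all weights}

For an integer $r\ge1$, let $\chi_r$ be equal to $1$ on $A_s$, and to $(1-(j+1)/r)_+$ at $|m|=s+2j$ for $j\ge0$. It vanishes for $|m|\ge s'=s+2(r-1)$.

In cases (i) and (ii), choose
\[
\delta=\frac1{K\ln^4K}\ ,\qquad r=\left\lceil\frac{\sqrt{k/K}}{\ln K}\right\rceil\ .
\]
Then $\sqrt{k\delta}/r\to0$ and $s'-s\le2\min(s,k/s)/\ln K$, so $s'\sim s$. In case (i), either $s'=s$, or $s'=o(k)$ and $P_{s'}/P_s=\exp(-O(1/\ln K))$ by (\ref{eq_ratios}). Equations (\ref{eq_wide}) and (\ref{eq_narrow}) thus give $\lambda_{s'}\sim\lambda_s$ and $\delta\lambda_{s'}\to0$ in both cases.

Let $\w$ be any weight vanishing outside $A_s$, permutation invariant or not. Put $\cN=\cN_\delta(\phi)$ and $\psi=T_\delta\phi$. Comparing Fourier multipliers gives $\delta\,\cE(\psi)\le\cN$ and $\|\psi-\phi\|^2\le\cN$. As $\phi$ vanishes outside $A_s$ and $\chi_r\phi=\phi$, it follows that
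\[
\|\psi\,(1-\I_{A_s})\|\le\sqrt\cN\ ,\qquad\|\chi_r\psi\|\ge1-\sqrt\cN\ .
\]
Along an edge of the hypercube, the variation of $\chi_r\psi$ exceeds that of $\psi$, in absolute value, only if $\chi_r$ varies. The excess is then at most $1/r$ times the value of $\psi$ at the endpoint with larger $|m|$, which lies outside $A_s$. Each configuration belongs to $k$ edges, so
\[
\sqrt{\lambda_{s'}}\,\big(1-\sqrt\cN\big)\le\sqrt{\cE(\chi_r\psi)}\le\sqrt{\cN/\delta}+\sqrt{k\cN}/r\ .
\]
Rearranging, we find
\[
\frac\cN\delta\ge\frac{\lambda_{s'}}{\big(1+\sqrt{k\delta}/r+\sqrt{\delta\lambda_{s'}}\big)^2}=(1-o(1))\,\lambda_s\ .
\]
Theorem~\ref{th_formula}(i) now gives $\ad(\w)\le(1+o(1))(\ln K)/\lambda_s$, uniformly in $\w$. This completes the proof of (i) and (ii).

\subsection{The uniform measure}

The upper bound on $\adu$ is Corollary~\ref{cor}(a). For the lower bound, note that $c_m$ and $P_m$ decrease for $m\ge s$. For every $r$ this gives
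\[
\cE(\chi_r)\le2c_s/r\ ,\qquad \|\chi_r-\I_{A_s}\|^2\le2(r-1)P_s\le4(r-1)c_s/k\ .
\]
Given $\delta\in(0,1/2]$, take $r=\lceil\sqrt{k\delta}\rceil$. The triangle inequality and (\ref{eq_NE}) yield
\[
\cN_\delta(\I_{A_s})\le(1+\sqrt2)^2\,\frac{2c_s\,\delta}{\sqrt{k\delta}}\ .
\]
Combining this with $\cN_\delta(\I_{A_s})\le2c_s\delta$, we obtain
\[
\lu\,\as(\w_{\rm u})\ge\min_{0<\delta\le1/2}\ \ln(1/\delta)\,\max\big(1,\sqrt{k\delta}/6\big)\ge(1-o(1))\ln k\ .
\]
The last step follows by distinguishing $k\delta\le\ln^3k$ from $k\delta>\ln^3k$.

Finally, (\ref{eq_ratios}) gives $P_{s+2j}\le P_se^{-2j(j-1)/k}$, hence $\zeta=O(\sqrt kP_s)$. Therefore $\Var\w_{\rm u}=\zeta/(1-\zeta)=O(\lu/\sqrt k)$. As $A_s$ contains a central level of the hypercube, $\bw=O(\sqrt k)$. The second term of the minimum in Theorem~\ref{th_formula}(ii) is thus at least $k^{1/2-o(1)}/\lu$. We conclude that $\adu\sim(\ln k)/\lu$. In case (iii) $\lu=\Theta(\sqrt k)$, which ends the proof of Theorem~\ref{th_balanced}.

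\section{Discussion}
\label{sec_discussion}

Under the hypotheses of Theorem~\ref{th_formula}(iii), the dynamic threshold is fixed at leading order by the smoothness of $\sqrt\w$ on the hypercube. A good bias is one whose square root goes to zero gradually at the boundary of the allowed set. The bicoloring constraint forbids only two points, and its indicator function is already nearly optimal. Indeed Corollary~\ref{cor}(a) and Eq.~(\ref{eq_wide}) give, for $s=k$,
\[
\aopt\le\frac{2^{k-1}}k\big(\ln k+3\ln\ln k+O(1)\big)\ .
\]
This excludes the correction of order $\sqrt{\ln k}$ left open in~\cite{BRS}, in agreement with the cavity prediction of~\cite{BS2}. For the balanced bicolorings of Theorem~\ref{th_balanced} the same simple biasing scheme can gain a constant factor or a power of $k$.

Several questions remain. When $s$ is of order $\sqrt k$ we have determined the order of $\aopt$ but not its constant. We have not treated weights that break the flip symmetry or that couple several constraints. Most importantly, our results are static. The experiments of~\cite{BRS} suggest that Simulated Annealing with the weights of Theorem~\ref{th_balanced} should find solutions up to $\aopt$, far above the clustering threshold of the uniform measure. We have not proven this.

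\begin{thebibliography}{99}

\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian and L.~Zdeborov\'a, Gibbs states and the set of solutions of random constraint satisfaction problems, Proc. Natl. Acad. Sci. {\bf 104}, 10318 (2007).

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS (2008), arXiv:0803.2122.

\bibitem{MM} M.~M\'ezard and A.~Montanari, Reconstruction on trees and spin glass transition, J. Stat. Phys. {\bf 124}, 1317 (2006).

\bibitem{MS} A.~Montanari and G.~Semerjian, Rigorous inequalities between length and time scales in glassy systems, J. Stat. Phys. {\bf 125}, 23 (2006).

\bibitem{BRS} L.~Budzynski, F.~Ricci-Tersenghi and G.~Semerjian, Biased landscapes for random Constraint Satisfaction Problems, arXiv:1811.01680.

\bibitem{BS1} L.~Budzynski and G.~Semerjian, The asymptotics of the clustering transition for random constraint satisfaction problems, arXiv:1911.09377.

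\bibitem{BS2} L.~Budzynski and G.~Semerjian, Biased measures for random Constraint Satisfaction Problems: larger interaction range and asymptotic expansion, arXiv:2007.10303.

\bibitem{MSSZ} T.~Maimbourg, M.~Sellitto, G.~Semerjian and F.~Zamponi, Generating dense packings of hard spheres by soft interaction design, SciPost Phys. {\bf 4}, 039 (2018).

\bibitem{CLR} A.~G.~Cavaliere, T.~Lesieur and F.~Ricci-Tersenghi, Optimization of the dynamic transition in the continuous coloring problem, arXiv:2109.13645.

\bibitem{Barbier} D.~Barbier, When low-loss paths make a binary neuron trainable: detecting algorithmic transitions with the connected ensemble, arXiv:2601.23241.

\bibitem{SDBL} D.~Straziota, E.~Demyanenko, C.~Baldassi and C.~Lucibello, Generative diffusion for perceptron problems: statistical physics analysis and efficient algorithms, preprint (2025).

\bibitem{MRT} A.~Montanari, R.~Restrepo and P.~Tetali, Reconstruction and clustering in random constraint satisfaction problems, SIAM J. Discrete Math. {\bf 25}, 771 (2011), arXiv:0904.2751.

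\bibitem{WYYZ} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang, Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.

\bibitem{Gu} Y.~Gu, Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet, arXiv:2606.21699.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}, Cambridge University Press (2008).

\bibitem{SGB} C.~E.~Shannon, R.~G.~Gallager and E.~R.~Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels I, Information and Control {\bf 10}, 65 (1967).

\bibitem{IMR} R.~Impagliazzo, C.~Moore and A.~Russell, An entropic proof of Chang's inequality, SIAM J. Discrete Math. {\bf 28}, 173 (2014).

\bibitem{Sly} A.~Sly, Reconstruction of random colourings, Commun. Math. Phys. {\bf 288}, 943 (2009).

\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy, Low density majority codes and the problem of graceful degradation, preprint (2019).

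\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press (2014).

\end{thebibliography}

\end{document}
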